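# Exact Performative Stability with Selective Labels and Noisy Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender that applies a threshold rule sees repayment only for the applicants it accepts. It can see more by lowering the threshold, but the population then reacts, and the new labels come from the wrong distribution. The existing guarantee for this setting leaves retraining at a fixed distance from the performatively stable model. We determine when this distance can be removed, and at what cost, for populations that respond arbitrarily to a noisy perception of the threshold. For a regular noise density $\nu$, the stable model can be learned from deterministic threshold rules if and only if $\int \log|\hat\nu(\omega)|/(1+\omega^2)\,d\omega=-\infty$. For every density, we characterize the minimax error up to a universal constant and attain it with a gradient method that gives negative weight to some deployments. With $n$ labels, the error is $n^{-1/2+o(1)}$ for Gaussian noise, is an explicit slower power of $n$ for logistic noise, and does not tend to zero for Laplace noise. The bounds are independent of the dimension and need no model of the label distribution.

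## 1 Introduction

People adapt to the rules that judge them. In performative prediction [1], deploying a model $\phi$ produces a distribution $D(\phi)$, on which a model $\theta$ has risk
$$J(\phi,\theta)=\mathbb E_{D(\phi)}[\ell(X,Y,\theta)].$$
A model $\theta^{PS}$ is stable if it minimizes $J(\theta^{PS},\cdot)$. When all labels are visible and the population is not too sensitive, retraining finds this model.

Valdrighi, Valera and Raimundo [2] observed that lending, bail and medical testing reveal labels only for people whose score passes a threshold. They showed that retraining on these labels can fail. They also proposed a robust procedure that stays within a bounded distance of $\theta^{PS}$. That distance is governed by the uncertainty about rejected applicants, and it need not shrink as data accumulate. They left finite-sample guarantees open.

The question behind their work is whether threshold rules can reach the stable model at all. Without performativity, the answer is easy: lower the threshold for a while and collect the missing labels. With performativity, a lower threshold changes who applies and how they behave. The decision-maker needs the labels of rejected applicants under the strict rule, and can obtain them only under a lenient one.

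We answer this question for populations that perceive the threshold with noise, as in the noisy response model of [3]. Apart from that noise, their response to the threshold is unrestricted. The answer depends sharply on the noise law. If the lowest score is $m$ below the threshold, the minimax error from $n$ labels is as follows.

| Perception noise | Distance to $\theta^{PS}$ |
|---|---|
| None, bounded, or Laplace | does not tend to $0$ |
| Logistic with scale $\sigma$ | $n^{-\frac1\pi\arcsin(e^{-m/(2\sigma)})+o(1)}$ |
| Gaussian with variance $\sigma^2$ | $n^{-1/2}\exp\big((1+o(1))\sqrt{8m/(3\pi\sigma)}\,(\log n)^{3/4}\big)$ |
| Gaussian, threshold lowered by at most $M$ | $n^{-1/2+(\log\rho+o(1))/\log\log n}$, with $\rho=\frac{\sqrt M+\sqrt m}{\sqrt M-\sqrt m}$ |

The paper makes four contributions:

- *Signed Retraining*: We give a procedure that deploys only deterministic threshold rules. For every noise density, it is minimax optimal up to a universal constant among all adaptive procedures (Theo. 4.5).
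- *An Integral Test*: We give a necessary and sufficient condition for exact convergence under regular noise (Theo. 4.6).
- *Sharp Rates*: We compute the minimax error with exact constants in the exponents (Theo. 4.7).
- *Extensions*: The method also finds stable mixtures without any contraction condition. Under Gaussian perception of the model, it works without moving the threshold (Appendix B).

### 1.1 Related Work

**Performative Prediction.** Convergence of retraining is due to Perdomo et al. [1], and its stochastic gradient version to Mendler-Dünner et al. [4]. Farina and Perdomo [5, 6] obtain stable mixtures for arbitrary distribution maps. All of these results need labels from the whole population. Jagadeesan, Mendler-Dünner and Hardt [3] introduced noisy response and showed that it smooths the distribution map and restores the existence of stable points. Our results show that smoothness alone does not make the stable point learnable from selective labels.

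**Selective Labels.** For a static population, the problem was studied by Lakkaraju et al. [7], and Kilbertus et al. [8] address it with stochastic policies. Harris, Podimata and Wu [9] treat strategic agents under a linear reward model. Chase and Mehalel [10] give deterministic mistake bounds when some hypothesis makes few errors. The closest work is [2]. It assumes bounds on the label probabilities and does not explore, whereas we assume noisy perception and choose what to deploy.

**Extrapolation.** Eckles et al. [11] use measurement noise in a score to identify effects in regression discontinuity designs. There the noise randomizes the decision and the population is fixed. Here the decision is unaffected by the noise, which enters only the population's response.

Our analytic tools are classical. The logarithmic integral comes from Paley and Wiener [12] and Levinson [13]. It is also the criterion for perfect prediction of a stationary process, and our half-line weights adapt Wiener's predictor [14]. Describing minimax error by a modulus of continuity follows Donoho and Liu [15], and Chebyshev designs for extrapolation go back to Hoel and Levine [16]. Related rates for the continuation of analytic functions appear in [17, 18]. What is new, to our knowledge, is the equivalence between selective-label stability and such a prediction problem, and the resulting learnability criterion and rates.

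## 2 Preliminaries

Applicants have features $x\in\mathcal X\subseteq\mathbb R^d$ and a label $y\in\{0,1\}$. Models lie in a compact convex subset $\Theta$ of a Euclidean space. A model has a score $f_\theta(x)$ and a loss $\ell(x,y,\theta)$. We write $\|w\|$ for the total variation norm of a finite signed measure $w$ on $\mathbb R$, and $\hat w(\omega)=\int e^{-i\omega t}w(dt)$ for its Fourier transform. The unit mass at $s$ is $\iota_s$.

**Stable Solutions.** We use the usual contraction conditions, together with a bound on gradients.

**Assumption 2.1.** The loss is differentiable and $\gamma$-strongly convex in $\theta$. Its gradient $\nabla_\theta\ell$ is $\beta$-Lipschitz in $(x,y)$ and has norm at most $B$. The distribution map satisfies $\mathcal W_1(D(\theta),D(\phi))\le\epsilon\|\theta-\phi\|_2$, and $\eta:=\epsilon\beta/\gamma<1$.

Under AS. 2.1, the map $\phi\mapsto\arg\min_\theta J(\phi,\theta)$ is an $\eta$-contraction [1, Theo. 3.5]. Its unique fixed point is $\theta^{PS}$.

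## 3 Exploration in Performative Prediction

The decision-maker intends to operate at a threshold $\tau$. While learning, it may lower the threshold by a *discount* $s$. For a linear score, this is a change of intercept. The population reacts to the discount too, producing a distribution $D(\theta,s)$. The target is the stable model of $D(\theta):=D(\theta,0)$.

> **for** $t=1,2,\dots$
> 1. The decision-maker deploys a model $\theta_t$ and a discount $s_t$.
> 2. An applicant $(X_t,Y_t)\sim D(\theta_t,s_t)$ arrives, and $X_t$ is revealed.
> 3. The applicant is accepted, and $Y_t$ is revealed, exactly when $f_{\theta_t}(X_t)\ge\tau-s_t$.

The protocol of [2] is the case $s_t=0$. Discounts do not solve the problem on their own, even when the label probability is Lipschitz.

**Proposition 3.1.** *For every $m>0$, there are two instances satisfying AS. 2.1, with label probabilities that are $1/(4m)$-Lipschitz in $(x,\theta,s)$, such that every procedure has expected error at least $1/4$ on one of them.*

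*Proof.* Take $\mathcal X=\{x_0\}$, $\Theta=[0,1]$, $\ell=(\theta-y)^2/2$, and any score with $f_\theta(x_0)\le\tau-m$. Let $P(Y=1)=\frac12\pm\frac14\min\{1,(1-s/m)_+\}$. Labels appear only when $s\ge m$, where the instances coincide. Their stable models are $3/4$ and $1/4$. ∎

In this example, applicants change their behavior exactly when they stop being observed. That requires precise knowledge of the threshold. We next ask how much imprecision rules it out.

## 4 A Signed Retraining Approach

We let each applicant respond to a private, noisy reading of the discount. Proofs for this section are in Appendix A.

**Assumption 4.1 (Noisy perception).** There are a known probability density $\nu$ on $\mathbb R$ and an unknown Markov kernel $K$ such that
$$D(\theta,s)=\int K(\theta,s+\xi)\,\nu(\xi)\,d\xi .$$

Here $K(\theta,z)$ is the law of $(X,Y)$ among applicants who believe that the discount is $z$. It may change both features and labels, and it may be discontinuous in $z$. Applicants need not be rational, and they may know $\theta$ exactly.

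Fix $0<m<M\le\infty$. The number $M$ is the largest permitted discount, and $\mathcal S=[m,M]\cap\mathbb R$ is the *window*. Every discount in the window reveals the label of every applicant with score at least $\tau-m$. The remaining mass is at most
$$\mathrm{tail}_m:=\sup_{\theta\in\Theta}P_{D(\theta)}\big(f_\theta(X)<\tau-m\big).$$
For bounded scores, we can choose $m$ so that $\mathrm{tail}_m=0$.

The idea is to write the distribution of beliefs at discount $0$ as a signed combination of the distributions of beliefs at discounts in the window.

**Definition 4.2 (Extrapolation Error).** For a finite signed measure $w$ on $\mathcal S$ and $\delta\ge0$, let
$$\mathrm{bias}(w):=\|w*\nu-\nu\|_1,\qquad \mathcal E(\delta):=\inf_w\big\{\mathrm{bias}(w)+\delta\|w\|\big\}.$$

For a bounded measurable function $h$, write $g_h(s):=\int h(s+\xi)\nu(\xi)\,d\xi$.

**Claim 4.3.** *(a) Under AS. 4.1, every measurable vector-valued $\psi(x,y)$ with $\|\psi\|_2\le B$ pointwise satisfies*
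$$\Big\|\int\mathbb E_{D(\theta,s)}[\psi]\,w(ds)-\mathbb E_{D(\theta)}[\psi]\Big\|_2\le B\,\mathrm{bias}(w).$$
*(b) For every $\delta\ge0$,*
$$\mathcal E(\delta)=\max\big\{g_h(0):\ \|h\|_\infty\le1,\ |g_h|\le\delta\text{ on }\mathcal S\big\}.$$
*Moreover, $\delta\le\mathcal E(\delta)\le1$ for $\delta\le1$, and $\mathcal E(\delta)\downarrow\mathcal E(0)$ as $\delta\downarrow0$.*

Part (a) gives an estimator. Part (b) describes the response that is hardest to detect.

Negative weights are necessary. If $w\ge0$, compare $w*\nu$ and $\nu$ on $(-\infty,t+m]$ and on $\mathbb R$. This gives $\mathrm{bias}(w)\ge\frac12\int_t^{t+m}\nu$ for every $t$.

**Definition 4.4 (Signed Retraining).** Fix $w$, step sizes $\alpha_t$, and $\theta_1\in\Theta$. In round $t$, draw $s_t$ from $|w|/\|w\|$, deploy $(\theta_t,s_t)$, and set
$$d_t=\|w\|\,\frac{dw}{d|w|}(s_t)\;\mathbf 1\{f_{\theta_t}(X_t)\ge\tau-m\}\,\nabla_\theta\ell(X_t,Y_t,\theta_t),\qquad\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\alpha_td_t).$$
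If $w=0$, set $d_t=0$.

The factor $dw/d|w|$ is the sign of $w$, so some deployments lead to ascent steps. Since $s_t\ge m$, the update uses only observed labels.

To state optimality, consider all instances satisfying AS. 2.1 and AS. 4.1 with given $B,\gamma,\eta,\nu$ and with $\mathrm{tail}_m=0$. A procedure knows everything about the instance except $K$. It may be adaptive and randomized, may use any discounts up to $M$, and may run for any number of rounds, provided it observes at most $n$ labels. Let $\mathcal R_n$ be the infimum, over such procedures, of the worst-case error $\mathbb E\|\hat\theta-\theta^{PS}\|_2$.

**Theorem 4.5 (Minimax optimality of Signed Retraining).** *Under AS. 2.1 and AS. 4.1, Signed Retraining with $\alpha_t=2/(\gamma(1-\eta)(t+1))$ satisfies*
$$\mathbb E\|\theta_{n+1}-\theta^{PS}\|_2\le\frac{B}{\gamma(1-\eta)}\Big(\mathrm{bias}(w)+\frac{2\|w\|}{\sqrt n}+\mathrm{tail}_m\Big).\tag{1}$$
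*For every density $\nu$, every window and every $n\ge1$,*
$$\frac1{16}\cdot\frac B\gamma\min\Big\{1,\frac{\mathcal E(n^{-1/2})}{1-\eta}\Big\}\ \le\ \mathcal R_n\ \le\ 3\cdot\frac B\gamma\min\Big\{1,\frac{\mathcal E(n^{-1/2})}{1-\eta}\Big\},\tag{2}$$
*and Signed Retraining attains the upper bound.*

Thus one function of the noise law determines the difficulty of the problem in every dimension. We now decide when it tends to zero.

Call $\nu$ *regular* if $\int|\xi|^r\nu(\xi)\,d\xi<\infty$ for some $r>0$, and $|\hat\nu|$ is positive and nonincreasing on $[0,\infty)$. The Gaussian, logistic, Laplace and symmetric stable densities are regular.

**Theorem 4.6 (Integral test for exact stability).** *Let*
$$\mathcal I(\nu):=\int_{\mathbb R}\frac{\log|\hat\nu(\omega)|}{1+\omega^2}\,d\omega .$$
*(a) If $\mathcal I(\nu)>-\infty$, then $\inf_n\mathcal R_n>0$ for every window, including $M=\infty$.*

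*(b) If $\mathcal I(\nu)=-\infty$ and $\nu$ is regular, then $\mathcal R_n\to0$ for every window, however short.*

The test does not depend on the scale of the noise. Gaussian noise of any positive variance passes, while Laplace or bounded noise of any variance fails. A symmetric stable law passes exactly when its index is at least $1$. Those of smaller index have infinitely differentiable densities and still fail.

### 4.1 Computing the Rates

When the test is passed, the rate depends on how fast $\hat\nu$ decays. Say that $\nu$ has *order* $p\ge1$ and *scale* $a>0$ if $\hat\nu$ is locally Lipschitz and, for all $0<a'<a<a''$, there is a constant $C$ with
$$|\hat\nu(\omega)|\ge C^{-1}e^{-|a''\omega|^p},\qquad|\hat\nu(\omega)|+|\hat\nu'(\omega)|\le Ce^{-|a'\omega|^p}\quad\text{a.e.}$$
The Gaussian with variance $\sigma^2$ has $(p,a)=(2,\sigma/\sqrt2)$. The logistic law, with $\hat\nu(\omega)=\pi\sigma\omega/\sinh(\pi\sigma\omega)$, has $(p,a)=(1,\pi\sigma)$.

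**Theorem 4.7 (Sharp rates).** *Fix all parameters and let $n\to\infty$.*

*(a) If $M=\infty$ and $\nu$ has order $1$ and scale $a$, then*
$$\mathcal R_n=n^{-\frac1\pi\arcsin\left(e^{-\pi m/(2a)}\right)+o(1)}.$$

*(b) If $M=\infty$ and $\nu$ has order $p>1$ and scale $a$, then*
$$\mathcal R_n=n^{-1/2}\exp\left((1+o(1))\sqrt{\frac{8pm}{\pi(p+1)a}}\,\Big(\frac{\log n}2\Big)^{\frac{p+1}{2p}}\right).$$

*(c) If $M<\infty$ and $\nu$ is a centered Gaussian density, then*
$$\mathcal R_n=n^{-\frac12+\frac{\log\rho+o(1)}{\log\log n}},\qquad\rho=\frac{\sqrt M+\sqrt m}{\sqrt M-\sqrt m}.$$

The proof gives explicit weights in each case. Under Gaussian perception, selective labels cost only a factor $n^{o(1)}$ over the full-label rate $n^{-1/2}$ of [4]. Logistic perception behaves quite differently. At depth $m=2\sigma\log2$, which is less than one standard deviation of the noise, the best rate is already $n^{-1/6+o(1)}$.

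## 5 Discussion

**The Cost of Exploration.** In the lower bound, every label comes from accepting someone below the intended threshold. Theo. 4.7 therefore also counts the worst-case number of such acceptances needed for error $\zeta$. It is $\zeta^{-2-o(1)}$ for Gaussian noise. For logistic noise with $M=\infty$, it is $\zeta^{-\pi/\arcsin(e^{-m/(2\sigma)})+o(1)}$.

**Determinism.** Every deployed rule is deterministic, and the population responds to the realized discount. In case (c), the schedule can be deterministic as well. The weights there have $k+1=O(\log n/\log\log n)$ atoms. One can deploy these discounts in turn with the same $\theta_t$, and let $d_t$ be the $w$-weighted sum of the truncated gradients. This $d_t$ has the same mean and the same norm bound as before. The error bound grows by a factor $O(\sqrt k)$, which does not change the rate.

**Knowledge of the Noise.** Additional independent noise can be absorbed into $K$, so a lower bound on a Gaussian variance suffices. The same observation is made in [11]. If the true density is within $\delta_0$ of $\nu$ in $L^1$, the bias grows by at most $\delta_0(1+\|w\|)$.

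**Limitations.** The positive results need AS. 4.1, and Prop. 3.1 shows that it cannot simply be dropped. They also need deployments that accept low-scoring applicants, which some applications forbid. The lower bounds are worst-case over $K$, and a structural model of the response may allow faster rates. The $o(1)$ terms in Theo. 4.7 can decay slowly, although Theo. 4.5 holds for every $n$. We report no experiments.

## 6 Conclusion

Performativity makes selective labels hard because the act of collecting missing labels changes them. When applicants perceive the threshold with noise, this obstacle is equivalent to a one-dimensional extrapolation problem. For regular noise, a logarithmic integral decides whether the stable model can be learned. Signed Retraining then learns it at the optimal rate, which under Gaussian noise is nearly the rate available with all labels.

## References

[1] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

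[2] G. Valdrighi, I. Valera, M. M. Raimundo. Performative prediction with selective labels. arXiv:2610.08272, 2026.

[3] M. Jagadeesan, C. Mendler-Dünner, M. Hardt. Alternative microfoundations for strategic classification. ICML, 2021.

[4] C. Mendler-Dünner, J. Perdomo, T. Zrnic, M. Hardt. Stochastic optimization for performative prediction. NeurIPS, 2020.

[5] G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

[6] G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

[7] H. Lakkaraju, J. Kleinberg, J. Leskovec, J. Ludwig, S. Mullainathan. The selective labels problem. KDD, 2017.

[8] N. Kilbertus, M. Gomez-Rodriguez, B. Schölkopf, K. Muandet, I. Valera. Fair decisions despite imperfect predictions. AISTATS, 2020.

[9] K. Harris, C. Podimata, Z. S. Wu. Strategic apple tasting. NeurIPS, 2023.

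[10] Z. Chase, I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

[11] D. Eckles, N. Ignatiadis, S. Wager, H. Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458, 2020.

[12] R. Paley, N. Wiener. *Fourier Transforms in the Complex Domain*. AMS, 1934.

[13] N. Levinson. *Gap and Density Theorems*. AMS, 1940.

[14] N. Wiener. *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

[15] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[16] P. Hoel, A. Levine. Optimal spacing and weighting in polynomial prediction. *Annals of Mathematical Statistics*, 1964.

[17] D. Batenkov, L. Demanet, H. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 2019.

[18] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 2020.

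## A Proofs

### A.1 Proof of Claim 4.3

(a) Let $H(z)=\mathbb E_{K(\theta,z)}[\psi]$, so that $\|H(z)\|_2\le B$. By Fubini's theorem, the difference in the claim equals $\int H\cdot(w*\nu-\nu)$.

(b) For a feasible $h$ and any $w$,
$$g_h(0)=\int h\cdot(\nu-w*\nu)+\int g_h\,dw\le\mathrm{bias}(w)+\delta\|w\|.$$

For the reverse inequality, define the seminorm $N(v)=\inf_w\{\|v-w*\nu\|_1+\delta\|w\|\}$ on $L^1(\mathbb R)$. The Hahn–Banach theorem gives a linear functional that is bounded in absolute value by $N$ and equals $N(\nu)=\mathcal E(\delta)$ at $\nu$. Since $N\le\|\cdot\|_1$, this functional is integration against some $h$ with $\|h\|_\infty\le1$. Then $g_h(0)=\mathcal E(\delta)$, and $|g_h(s)|\le N(\iota_s*\nu)\le\delta$ for $s\in\mathcal S$.

The choices $h\equiv\delta$ and $w=0$ give $\delta\le\mathcal E(\delta)\le1$. Finally, $\mathcal E$ is nondecreasing, and $\limsup_{\delta\downarrow0}\mathcal E(\delta)\le\mathrm{bias}(w)$ for every $w$. ∎

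### A.2 Proof of Theo. 4.5

**Upper bound.** Put $\mu=\gamma(1-\eta)$ and $v(\phi,\theta)=\mathbb E_{D(\phi)}[\nabla_\theta\ell(X,Y,\theta)]$. As in [4], decompose
$$v(\theta,\theta)=\big[v(\theta,\theta)-v(\theta^{PS},\theta)\big]+\big[v(\theta^{PS},\theta)-v(\theta^{PS},\theta^{PS})\big]+v(\theta^{PS},\theta^{PS}).$$
Take inner products with $\theta-\theta^{PS}$. The first term contributes at least $-\epsilon\beta\|\theta-\theta^{PS}\|_2^2$, by sensitivity. The second contributes at least $\gamma\|\theta-\theta^{PS}\|_2^2$, by strong convexity. The third is nonnegative, by stability. Hence
$$\langle v(\theta,\theta),\theta-\theta^{PS}\rangle\ge\mu\|\theta-\theta^{PS}\|_2^2 .$$

Apply Claim 4.3(a) to $\psi=\mathbf 1\{f_{\theta_t}(x)\ge\tau-m\}\nabla_\theta\ell(x,y,\theta_t)$. This gives
$$\big\|\mathbb E[d_t\mid\theta_t]-v(\theta_t,\theta_t)\big\|_2\le\Gamma:=B(\mathrm{bias}(w)+\mathrm{tail}_m),\qquad\|d_t\|_2\le B\|w\|.\tag{3}$$

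Let $r_t=\mathbb E\|\theta_t-\theta^{PS}\|_2^2$. Projection is nonexpansive and $2\Gamma x\le\mu x^2+\Gamma^2/\mu$, so
$$r_{t+1}\le(1-\mu\alpha_t)r_t+\alpha_t\Gamma^2/\mu+\alpha_t^2B^2\|w\|^2 .$$
Substitute $\alpha_t=2/(\mu(t+1))$ and multiply by $t(t+1)$:
$$t(t+1)r_{t+1}\le t(t-1)r_t+\frac{2t\Gamma^2+4B^2\|w\|^2}{\mu^2}.$$
Summing over $t\le n$ gives $r_{n+1}\le(\Gamma^2+4B^2\|w\|^2/n)/\mu^2$, which implies (1).

For the upper bound in (2), choose $w$ within a factor $3/2$ of the infimum defining $\mathcal E(n^{-1/2})$. The other branch of the minimum holds because strong convexity and the gradient bound force $\mathrm{diam}(\Theta)\le2B/\gamma$.

**Lower bound.** By rescaling $\theta$ and $\ell$, we may take $B=\gamma=1$. Let $\mathcal X=\{x_0\}$, $\Theta=[0,1]$, $\ell=(\theta-y)^2/2$ and $f_\theta(x_0)=\tau-m$. The argument below uses only $f_\theta(x_0)\le\tau-m$.

Let $\delta=n^{-1/2}$, and let $h$ attain the maximum in Claim 4.3(b). Write $\mathrm{clip}$ for projection onto $[-\frac18,\frac18]$. Under $K_\pm(\theta,z)$, set
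$$P(Y=1)=\tfrac12+\eta\,\mathrm{clip}(\theta-\tfrac12)\pm\tfrac18h(z)\ \in[\tfrac14,\tfrac34].$$
Both instances satisfy the assumptions with $\beta=1$, $\epsilon=\eta$ and $\mathrm{tail}_m=0$. Their stable models are $\frac12\pm\Delta$, where $\Delta=\eta\,\mathrm{clip}(\Delta)+\mathcal E(\delta)/8$. Therefore
$$\Delta\ge\tfrac18\min\{1,\mathcal E(\delta)/(1-\eta)\}.$$

A round without a label carries no information. A round with a label has $s_t\in\mathcal S$, so its two label probabilities differ by at most $\delta/4$. Its conditional Kullback–Leibler divergence is thus at most $(\delta/4)^2/(3/16)=\delta^2/3$.

By the chain rule, the two transcripts have divergence at most $n\delta^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. The two expected errors therefore sum to at least $2\Delta\cdot\frac12$, and one of them is at least $\Delta/2$. ∎

### A.3 Proof of Theo. 4.6

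We use two classical theorems.

*Paley–Wiener [12].* Let $\Phi\ge0$ be a nonzero element of $L^2(\mathbb R)$. There is a $q\in L^2$ that vanishes on a left half-line and has $|\hat q|=\Phi$ if and only if $\int\log\Phi(\omega)/(1+\omega^2)\,d\omega>-\infty$.

*Levinson [13].* Let $q$ and $\hat q$ be integrable, with $|\hat q(\omega)|\le Ce^{-\vartheta(|\omega|)}$. Suppose that $\vartheta\ge0$ is nondecreasing and $\int_1^\infty\vartheta(\omega)\omega^{-2}d\omega=\infty$. If $q$ vanishes on an interval, then $q=0$.

In the second theorem, integrability of $\hat q$ can be dropped: convolve $q$ with smooth bumps of shrinking support.

We also use the following identity. If $\Xi/\hat\nu$ is integrable and $t_0\in\mathbb R$, Fubini's theorem shows that
$$h(z)=\frac1{2\pi}\int\frac{\Xi(\omega)}{\hat\nu(\omega)}e^{i\omega(t_0-z)}d\omega\quad\text{has}\quad g_h(s)=\frac1{2\pi}\int\Xi(\omega)e^{i\omega(t_0-s)}d\omega.\tag{4}$$

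By Theo. 4.5 and Claim 4.3, it suffices to decide whether $\mathcal E(0)$ is positive.

**(a)** Apply the Paley–Wiener theorem to $\Phi=|\hat\nu|/(1+\omega^2)$. The resulting $q$ is nonzero, and it is continuous because $\hat q$ is integrable. Let $t_1=\inf\{t:q(t)\ne0\}$, and choose $t_0\in(t_1,t_1+m)$ with $q(t_0)\ne0$. After multiplying $q$ by a constant of modulus one, we may assume $q(t_0)>0$.

Use (4) with $\Xi=\hat q$, noting that $\hat\nu\neq0$ almost everywhere. Then $|h|\le1/2$ and $g_h(s)=q(t_0-s)$, which vanishes for $s\ge m$. Applying Claim 4.3(b) to the real part of $h$ gives $\mathcal E(0)\ge q(t_0)>0$.

This case includes bounded noise. Indeed, $\nu*\mathbf 1_{[0,1]}$ is then a compactly supported $L^2$ function whose transform is bounded by $|\hat\nu|$, so $\mathcal I(\nu)>-\infty$.

**(b)** Suppose $\|h\|_\infty\le1$ and $g_h=0$ on $\mathcal S$. Choose a Schwartz function $\chi$ with $\chi(0)\ne0$ and $\hat\chi$ supported in $[-1,1]$. Then
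$$\widehat{g_h\chi}(\omega)=\int h\,v_\omega,\qquad v_\omega:=(\chi e^{-i\omega\,\cdot})*\nu .$$

Put $\varrho(\omega)=|\hat\nu((|\omega|-1)_+)|\in(0,1]$. Since $\hat v_\omega(y)=\hat\chi(y+\omega)\hat\nu(y)$, monotonicity of $|\hat\nu|$ gives $\|v_\omega\|_2\le\varrho(\omega)\|\chi\|_2$. Also $|v_\omega|\le|\chi|*\nu$, which has a finite $r$-th moment. Use Cauchy–Schwarz on $|z|\le1/\varrho(\omega)$ and Markov's inequality outside this interval:
$$|\widehat{g_h\chi}(\omega)|\le\|v_\omega\|_1\le C\varrho(\omega)^{1/2}+C\varrho(\omega)^r .$$

The function $\vartheta=\min\{\frac12,r\}\log(1/\varrho)$ is nondecreasing on $[0,\infty)$. It satisfies Levinson's condition because $\mathcal I(\nu)=-\infty$. The continuous function $g_h\chi$ vanishes on an interval, so it vanishes everywhere. Thus $g_h(0)=0$, and Claim 4.3(b) gives $\mathcal E(0)=0$. ∎

### A.4 Proof of Theo. 4.7(a) and (b)

Write $\delta=n^{-1/2}=e^{-L}$. By Theo. 4.5, it suffices to estimate $\mathcal E(\delta)$. The claimed exponents are continuous in $a$. We may therefore assume $|\hat\nu|+|\hat\nu'|\le Ce^{-|a\omega|^p}$ for the upper bound, and $|\hat\nu|\ge C^{-1}e^{-|a\omega|^p}$ with $C\ge1$ for the lower bound.

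**Step 1: a factorization.** Let $\|G\|_H^2=\int(|G|^2+|G'|^2)$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|q\|_1\le\sqrt\pi\,\big\|(1+t^2)^{1/2}q\big\|_2\le\|\hat q\|_H.\tag{5}$$
Define
$$u(\omega)=(L-|a\omega|^p)_+,\qquad R=L^{1/p}/a,\qquad b(t)=\frac{\mathbf 1\{t\ge0\}}\pi\int u(\omega)\cos(\omega t)\,d\omega .$$
The function $u$ is even and supported on $[-R,R]$. The function $b$ is twice its inverse transform, restricted to $t\ge0$. Hence $\operatorname{Re}\hat b=u\ge0$ and $\|\hat b\|_H=\sqrt2\|u\|_H=L^{O(1)}$. In particular, $b$ is integrable.

The convolution exponentials
$$F_\pm=\iota_0+\sum_{j\ge1}\frac{(\pm b)^{*j}}{j!}$$
are finite signed measures on $[0,\infty)$. They satisfy $\hat F_\pm=e^{\pm\hat b}$ and $F_+*F_-=\iota_0$.

**Step 2: Laplace transforms.** For $\lambda>0$, put
$$U(\lambda)=\int_0^\infty b(t)e^{-\lambda t}dt=\frac1\pi\int\frac{\lambda\,u(\omega)}{\lambda^2+\omega^2}d\omega,\qquad\bar U(\lambda)=\int_0^\infty|b(t)|e^{-\lambda t}dt .$$
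We find a speed $\Lambda=\Lambda(L)$ and a function $\Psi$ such that, as $L\to\infty$,
$$U(\Lambda x)/\Lambda\to\Psi(x)\quad\text{and}\quad\bar U(\Lambda x)/\Lambda\to\Psi(x)\qquad\text{for every }x>0.\tag{6}$$
Write $\Psi^*(t)=\min_{x>0}\{xt+\Psi(x)\}$.

If $p=1$, then $b(t)=2a(1-\cos Rt)/(\pi t^2)\ge0$ for $t>0$, so $\bar U=U$. With $\Lambda=L$, direct integration gives (6), with equality for each $L$, where
$$\Psi(x)=\frac2\pi\arctan\frac1{ax}-\frac{ax}\pi\log\Big(1+\frac1{a^2x^2}\Big),\qquad\Psi'(x)=-\frac a\pi\log\Big(1+\frac1{a^2x^2}\Big).$$
Solving $-\Psi'(x)=t$ gives $\Psi^*(t)=\frac2\pi\arccos(e^{-\pi t/(2a)})$.

If $p>1$, let $I=b(0)=\frac{2p}{\pi(p+1)}LR$. Since $|b|\le I$,
$$\frac{I\lambda}{\lambda^2+R^2}\le U(\lambda)\le\bar U(\lambda)\le\frac I\lambda .$$
Moreover $R^2/I\to0$. So (6) holds with $\Lambda=\sqrt I$ and $\Psi(x)=1/x$, and $\Psi^*(t)=2\sqrt t$.

In both cases, $-\Psi'$ is a decreasing bijection of $(0,\infty)$, and $\log L=o(\Lambda)$. We will show that
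$$\mathcal E(\delta)=\delta\exp\big(\Lambda(\Psi^*(m)+o(1))\big).\tag{7}$$
Substituting $L=\frac12\log n$ in (7) gives both (a) and (b).

**Step 3: the weights.** Let $A$ be the restriction of $F_+$ to $[0,m)$, and define
$$w=F_-*(F_+-A)=\iota_0-F_-*A .$$
The first expression shows that $w$ is supported on $[m,\infty)$. The second gives
$$\|w\|\le1+\|A\|\,\|F_-\|,\qquad\mathrm{bias}(w)\le\|A\|\,\|F_-*\nu\|_1 .$$

We bound the three norms on the right. For $\operatorname{Re}z\ge0$, we have $|e^{-z}|\le1$ and $|e^{-z}-1|\le|z|$. So (5) gives $\|F_-\|\le1+\|\hat b\|_H=L^{O(1)}$.

Next, $e^{-u}(|\hat\nu|+|\hat\nu'|)\le C\min\{\delta,e^{-|a\omega|^p}\}$. So (5) also gives
$$\|F_-*\nu\|_1\le\|e^{-u}\hat\nu\|_2+\|e^{-u}\hat\nu'\|_2+\|e^{-u}\hat\nu\|_\infty\|\hat b'\|_2\le\delta L^{O(1)} .$$

Finally, for every $\lambda>0$,
$$1\le\|A\|\le e^{\lambda m}\int e^{-\lambda t}|F_+|(dt)\le e^{\lambda m+\bar U(\lambda)} .$$
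Take $\lambda=\Lambda x$, where $x$ attains $\Psi^*(m)$. By (6), these estimates prove the upper bound in (7).

**Step 4: a hard response.** Let $q$ be the convolution of $F_+$ with $te^{-t}\mathbf 1\{t\ge0\}$. It is real, continuous and zero on $(-\infty,0]$, and $|\hat q|=e^u/(1+\omega^2)$. Let $t_0$ maximize $|q|$ on $[0,m]$.

Use (4) with $\Xi=(\delta/C)\,\hat q\,\mathbf 1_{[-R,R]}$. The resulting $h$ is real. On $[-R,R]$ we have $|\Xi/\hat\nu|\le1/(1+\omega^2)$, so $|h|\le1/2$. Outside $[-R,R]$ we have $|\hat q|=1/(1+\omega^2)$, so
$$\big|g_h(s)-(\delta/C)\,q(t_0-s)\big|\le\delta/(2C)\qquad\text{for all }s.$$
Since $q(t_0-s)=0$ for $s\ge m$, both $h$ and $-h$ are feasible in Claim 4.3(b). Hence
$$\mathcal E(\delta)\ge\frac\delta C\Big(\max_{[0,m]}|q|-\frac12\Big).\tag{8}$$

**Step 5: the size of $q$.** We use the exponential tilting argument of large deviation theory. We have
$$\int q(t)e^{-\lambda t}dt=\frac{e^{U(\lambda)}}{(1+\lambda)^2},\qquad\int|q(t)|e^{-\lambda t}dt\le e^{\bar U(\lambda)} .$$
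Fix $\zeta\in(0,m/2)$, and choose $x$ with $-\Psi'(x)=m-\zeta$. For $0<y<x$, (6) gives
$$\int_m^\infty|q|e^{-\Lambda xt}dt\le e^{\Lambda(\Psi(x-y)-ym+o(1))},\qquad\int_0^{m-2\zeta}|q|e^{-\Lambda xt}dt\le e^{\Lambda(\Psi(x+y)+y(m-2\zeta)+o(1))}.$$

Both $\Psi(x-y)-ym$ and $\Psi(x+y)+y(m-2\zeta)$ equal $\Psi(x)-y\zeta+O(y^2)$. For a small fixed $y$, both integrals are therefore negligible compared with $\int qe^{-\Lambda xt}dt=e^{\Lambda(\Psi(x)+o(1))}$.

The interval $[m-2\zeta,m]$ must supply the rest, so
$$\max_{[0,m]}|q|\ge e^{\Lambda(\Psi(x)+x(m-2\zeta)-o(1))}\ge e^{\Lambda(\Psi^*(m-2\zeta)-o(1))}.$$
Insert this in (8) and let $\zeta\downarrow0$. This proves the lower bound in (7). ∎

### A.5 Proof of Theo. 4.7(c)

Again let $\delta=n^{-1/2}=e^{-L}$, let $\sigma^2$ be the variance, and fix $\zeta\in(0,1)$. With $T_k$ the Chebyshev polynomial of degree $k$, put
$$Q(s)=T_k\Big(\frac{M+m-2s}{M-m}\Big).$$
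Then $|Q|\le1$ on $[m,M]$ and $\rho^k/2\le Q(0)\le\rho^k$.

**Upper bound.** Take $k=\lceil(2+\zeta)L/\log L\rceil$. Let $s_0<\dots<s_k$ be the points of $[m,M]$ where $Q(s_j)=(-1)^j$. Let $w=\sum_jw_j\iota_{s_j}$, where $w_j$ is the value at $0$ of the $j$-th Lagrange basis polynomial for these points. The sign of $w_j$ is $(-1)^j$, so
$$\|w\|=\sum_jw_jQ(s_j)=Q(0)\le\rho^k .$$

The $j$-th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{j!}$. Thus $\|g_h^{(j)}\|_\infty\le\|\nu^{(j)}\|_1\le\sigma^{-j}\sqrt{j!}$ whenever $\|h\|_\infty\le1$. The interpolation remainder formula gives
$$\mathrm{bias}(w)=\sup_{\|h\|_\infty\le1}\Big|g_h(0)-\sum_jw_jg_h(s_j)\Big|\le\frac{(M/\sigma)^{k+1}}{\sqrt{(k+1)!}}=e^{-(1+\zeta/2+o(1))L}.$$
So $\mathcal E(\delta)\le2\delta\rho^k$ for large $L$.

**Lower bound.** Take $k=\lfloor(2-\zeta)L/\log L\rfloor$. Let $N,N'$ be independent standard Gaussians, and define the real polynomial $H(z)=\mathbb E\,Q(z+i\sigma N)$. Since $\mathbb E(N'+iN)^j=0$ for $j\ge1$, we have $\mathbb E\,H(s+\sigma N')=Q(s)$.

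For complex $z$, we have $|Q(z)|\le(C_1(1+|z|))^k$, where $C_1$ depends only on $m$ and $M$. Minkowski's inequality and $(\mathbb E|N|^k)^{1/k}\le\sqrt k$ then give
$$|H(z)|\le\big(C_1(1+|z|+\sigma\sqrt k)\big)^k .$$

Put $Z=M+2\sigma\sqrt L$. Both $\sup_{|z|\le Z}|H(z)|$ and $\sup_{s\in[0,M]}(\mathbb E\,H(s+\sigma N')^2)^{1/2}$ are at most
$$(C_2\sqrt L)^k=e^{(1-\zeta/2+o(1))L}\le e^L/2$$
for large $L$.

Define $h=\frac\delta2H\,\mathbf 1_{[-Z,Z]}$, so that $\|h\|_\infty\le1$. For $s\in[0,M]$, we have $P(|s+\sigma N'|>Z)\le2e^{-2L}$. Cauchy–Schwarz therefore gives $|g_h(s)-\frac\delta2Q(s)|\le\delta/2$ on $[0,M]$. So $h$ is feasible in Claim 4.3(b), and $\mathcal E(\delta)\ge\delta(\rho^k/4-1/2)$.

Since $2L/\log L\sim\log n/\log\log n$, letting $\zeta\downarrow0$ and applying Theo. 4.5 completes the proof. ∎

## B Extensions

### B.1 Stability without Contraction

Without AS. 2.1, a stable model need not exist. Combining our weights with the online-learning argument of [5] gives a stable mixture.

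**Proposition B.1.** *Suppose AS. 4.1 holds, and $\ell$ is convex and differentiable in $\theta$ with gradient norm at most $B$. Run Signed Retraining with $w\ne0$ and constant step $\alpha=\mathrm{diam}(\Theta)/(B\|w\|\sqrt n)$. Let $T$ be an independent uniform index in $\{1,\dots,n\}$. Then, for every $\theta\in\Theta$,*
$$\mathbb E\big[J(\theta_T,\theta_T)-J(\theta_T,\theta)\big]\le B\,\mathrm{diam}(\Theta)\Big(\mathrm{bias}(w)+\frac{\|w\|}{\sqrt n}+\mathrm{tail}_m\Big).$$

*Proof.* Telescoping $\|\theta_t-\theta\|_2^2$ gives
$$\sum_{t\le n}\langle d_t,\theta_t-\theta\rangle\le\frac{\mathrm{diam}(\Theta)^2}{2\alpha}+\frac{n\alpha B^2\|w\|^2}2=B\,\mathrm{diam}(\Theta)\|w\|\sqrt n .$$
By convexity, $J(\theta_t,\theta_t)-J(\theta_t,\theta)\le\langle v(\theta_t,\theta_t),\theta_t-\theta\rangle$. Take expectations and apply (3), whose proof used only AS. 4.1 and the gradient bound. ∎

### B.2 Exploration at a Fixed Threshold

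No single deployment has to accept everyone. Let $f_\theta(x)=\theta^\top x$, and suppose that applicants perceive the whole model with Gaussian noise, as in the noisy response model [3]:
$$D(\theta)=\mathbb E\,K(\theta+\xi),\qquad\xi\sim\mathcal N(0,\sigma^2I_d),\quad\theta\in\mathbb R^d .$$
Fix a finite window and a distribution $\Pi$ on unit vectors. Let $A_\theta(v,x)$ indicate that $(\theta+sv)^\top x\ge\tau$ for all $s\in[m,M]$, and put $c_\theta(x)=\mathbb E_{v\sim\Pi}A_\theta(v,x)$.

**Proposition B.2.** *Suppose AS. 2.1 holds, and $c_\theta(x)\ge c_0>0$ for all $\theta\in\Theta$ and $x\in\mathcal X$. Modify Def. 4.4 as follows: draw $v_t\sim\Pi$ independently, deploy $\theta_t+s_tv_t$ at threshold $\tau$, and replace the indicator by $A_{\theta_t}(v_t,X_t)/c_{\theta_t}(X_t)$. Then, with $\nu=\mathcal N(0,\sigma^2)$ and the step sizes of Theo. 4.5,*
$$\mathbb E\|\theta_{n+1}-\theta^{PS}\|_2\le\frac B{c_0\gamma(1-\eta)}\Big(\mathrm{bias}(w)+\frac{2\|w\|}{\sqrt n}\Big).$$
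*For the weights of Appendix A.5, the right side is $n^{-1/2+o(1)}$.*

*Proof.* The label is observed whenever $A_{\theta_t}(v_t,X_t)=1$. For a fixed $v$, the map $s\mapsto D(\theta+sv)$ satisfies AS. 4.1, because the noise orthogonal to $v$ can be absorbed into the kernel.

Apply Claim 4.3(a) to $\psi=A_\theta(v,x)\nabla_\theta\ell/c_\theta(x)$, whose norm is at most $B/c_0$. Its average over $v$ is $\nabla_\theta\ell$. Hence (3) holds with $B/c_0$ in place of $B$ and with no tail term. The rest of the proof of (1) is unchanged. ∎

For example, let $\tau=0$, let $\Theta$ lie in the unit ball, and let $\Pi$ be uniform on the $2d$ signed coordinate vectors. Every $x$ has one such vector $v$ with $v^\top x\ge\|x\|_2/\sqrt d$. So $m=\sqrt d$ gives $c_0=1/(2d)$. The deployed models are linear threshold rules, although they lie outside $\Theta$.
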